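\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Scheduling Links by Their Midpoints: A Short Proof of the $(K+1)^2\omega$ Bound for ML$^2$S}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum Length Link Scheduling (ML$^2$S) asks for the fewest time-slots that serve a set of wireless links under the physical interference model. Xu, Cao and Li stated an explicit approximation ratio $(K+1)^2\omega$ for this problem and its fractional version. Their model has links in the plane, path-loss exponent $\kappa>2$, path gains below one, and bounded powers $c\|a\|^\beta$, $0<\beta\le\kappa$, at which every link $a$ strictly overcomes the noise. We give a short, self-contained proof that this ratio is attained in polynomial time, with the same $K$ and $\omega$. We modify their grid algorithm by using larger cells and assigning links to cells by their midpoints. The analysis then needs only the parallelogram law and the series $\sum q^{1-\kappa}$, and it treats unit and fractional demands together. It avoids the two-dimensional lattice estimate of the original proof, which we show to be false for $\kappa$ near $2$.
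\end{abstract}

\section{Introduction}

Wireless links that share a channel must take turns. In the physical interference model, a transmission succeeds when its Signal to Interference-plus-Noise Ratio (SINR) reaches a threshold. Every active sender contributes interference, however distant it is, so a scheduler has to control a sum over the whole network. ML$^2$S asks for a shortest schedule that meets this condition and gives each link one time-slot. It is studied under three power settings.

\textbf{Linear Power Control:} Link $a$ uses power $c\|a\|^\beta$, where $0<\beta\le\kappa$. As in \cite{xcl}, the name covers this whole range, although it is often reserved for $\beta=\kappa$.

\textbf{Uniform Power Control:} All powers are equal, that is, $\beta=0$.

\textbf{Arbitrary Power Control:} The scheduler chooses the powers.

The main theorem of Xu, Cao and Li \cite{xcl} is a ratio of $(K+1)^2\omega$ in the first setting. It concerns planar links with $\kappa>2$, path gains below one, bounded powers and a positive margin over the noise. Their proof colors a grid periodically, shows that cells of one color can transmit together, and bounds how many links any schedule can serve at once in a cell. Its hard step is a closed-form bound on a sum of Euclidean distances over $\mathbb Z^2$, which is stated without derivation.

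We obtain the same ratio, under the same assumptions, without that step. We keep the grid framework, but locate a link by its midpoint instead of its sender. The two vectors along which a pair of links interfere then have the form $v+u$ and $v-u$, so the parallelogram law limits the product of their lengths. This lets us triple the area of a cell without increasing $\omega$. With the extra room, simply counting cells in square rings proves that the schedule is feasible. The powers cancel from the lower bound, and fractional demands need no second algorithm or analysis.

Some change to the original algorithm is necessary, because for $\kappa$ near $2$ it can return an infeasible schedule (Proposition~\ref{prop:fail}). Our theorems are therefore about the modified algorithm.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:linear} contains the algorithm and the proof. Sections~\ref{sec:other} and~\ref{sec:frac} record the consequences for other power settings and for fractional demands. Section~\ref{sec:review} compares earlier arguments, and Section~\ref{sec:end} concludes.

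\section{Network model}\label{sec:model}

We use the model of \cite{xcl}, and also allow $\beta=0$. The input is a set $A$ of $n$ links in the plane. Link $a$ has sender $s_a$, receiver $t_a\ne s_a$, length $\|a\|=\|t_a-s_a\|$ and midpoint $m_a$. Write $R$ for the greatest link length and $r$ for the least distance between distinct nodes. The assumptions are:
\begin{enumerate}
\item The gain over distance $x$ is $\eta x^{-\kappa}$, where $\kappa>2$ and $0<\eta<r^\kappa$.
\item Link $a$ has power $p_a=c\|a\|^\beta\le P$, where $c>0$ and $0\le\beta\le\kappa$.
\item With noise $\xi>0$, each link transmitting alone strictly exceeds the SINR threshold $\sigma>0$. Equivalently,
\[
\theta:=\frac1\sigma-\frac{\xi R^{\kappa-\beta}}{c\eta}>0 .
\]
\end{enumerate}
As noted in \cite{xcl}, these give
\begin{equation}\label{eq:spread}
R^\kappa=R^\beta R^{\kappa-\beta}<\frac Pc\cdot\frac{c\eta}{\sigma\xi}<\frac{P}{\sigma\xi}\,r^\kappa .
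\end{equation}

The interference of $b$ on $a$, divided by the signal of $a$, is
\[
w(b,a)=\frac{p_b}{p_a}\cdot\frac{\|a\|^\kappa}{\|t_a-s_b\|^\kappa},
\]
taken to be $\infty$ if $s_b=t_a$. A set $I\subseteq A$ is \emph{independent} if every $a\in I$ has SINR at least $\sigma$, that is,
\begin{equation}\label{eq:sinr}
\sum_{b\in I\setminus\{a\}}w(b,a)\le\frac1\sigma-\frac{\xi\|a\|^\kappa}{\eta p_a}.
\end{equation}
The right-hand side lies between $\theta$ and $1/\sigma$.

Given demands $d(a)>0$, a \emph{fractional schedule} is a finite list of independent sets $I_k$ with durations $\gamma_k>0$, such that $\sum_{k:a\in I_k}\gamma_k=d(a)$ for every $a$. The problem \textbf{FML$^2$S} is to minimize its length $\sum_k\gamma_k$. In \textbf{ML$^2$S}, all demands and durations equal $1$.

The constants of \cite{xcl} are
\begin{gather*}
\tau=\frac{\kappa(1+2^{-\kappa/2})}{\kappa-1}+\frac{\pi2^{-\kappa/2}}{2(\kappa-2)},\\
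K=\left\lceil\sqrt2\Big(\frac{4\tau}{\theta}\Big)^{1/\kappa}+\sqrt2\right\rceil,\qquad
\omega=\left\lceil\frac{2^\kappa P}{\sigma^2\xi}+1\right\rceil .
\end{gather*}
When $\beta=\kappa$, none of them depends on the links. The only property of $\tau$ that we need follows term by term from $\kappa>2$:
\begin{equation}\label{eq:tau}
3^{\kappa/2}\cdot4\tau>12+\frac{3\pi}{\kappa-2}>8\Big(1+\frac1{\kappa-2}\Big).
\end{equation}

\section{Linear Power Control}\label{sec:linear}

Put $h=R\sqrt{3/2}$. For $i,j\in\mathbb Z$, \emph{cell} $(i,j)$ is the square
\[
[ih,(i+1)h)\times[jh,(j+1)h),
\]
whose diameter is $\sqrt3R$. Its \emph{color} is $(i,j)\bmod(K+1)$. A link belongs to the cell that contains its midpoint.

\medskip
\noindent\fbox{\parbox{0.95\columnwidth}{\textbf{Algorithm 1.} Give each color one turn. In that turn, all cells of the color work in parallel, and each serves its links back to back, link $a$ for time $d(a)$. The turn ends when all these cells have finished.}}
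\medskip

Sorting the links by color and cell, and taking partial sums of the demands, gives all starting times in $O(n\log n)$ arithmetic operations. Empty cells and colors are never examined.

Both halves of the analysis start from one identity. For links $a$ and $b$, let
\[
u=m_a-m_b,\qquad v=\tfrac12(t_a-s_a)+\tfrac12(t_b-s_b).
\]
Then
\begin{equation}\label{eq:uv}
t_a-s_b=v+u,\quad t_b-s_a=v-u,\quad \|v\|\le R .
\end{equation}
We begin with correctness.

\begin{lemma}\label{lem:far}
A set $I$ of links that belong to distinct cells of one color is independent.
\end{lemma}
\begin{IEEEproof}
Fix $a\in I$. The cells of its color are the translates of its cell by $(K+1)h\,(x,y)$, with $x,y\in\mathbb Z$. For each $q\ge1$, exactly $8q$ of them have $\max(|x|,|y|)=q$. If $b$ belongs to one of these, then $\|u\|\ge(q(K+1)-1)h\ge qKh$. By \eqref{eq:uv} and the definition of $K$,
\[
\|t_a-s_b\|\ge q(Kh-R)\ge q\sqrt3R\,(4\tau/\theta)^{1/\kappa}.
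\]
Also $(p_b/p_a)\|a\|^\kappa=\|b\|^\beta\|a\|^{\kappa-\beta}\le R^\kappa$. Hence
\[
\sum_{b\in I\setminus\{a\}}w(b,a)\le\frac{8\theta}{3^{\kappa/2}\cdot4\tau}\sum_{q\ge1}q^{1-\kappa}.
\]
The series is at most $1+\int_1^\infty x^{1-\kappa}dx=1+\frac1{\kappa-2}$. By \eqref{eq:tau} the total is below $\theta$, so \eqref{eq:sinr} holds.
\end{IEEEproof}

Let $D$ be the greatest total demand in a cell. There are $(K+1)^2$ turns, each lasting at most $D$, so
\begin{equation}\label{eq:upper}
\text{Algorithm 1 finishes by time }(K+1)^2D.
\end{equation}
It remains to bound the optimum from below.

\begin{lemma}\label{lem:near}
An independent set has at most $\omega$ links in any cell.
\end{lemma}
\begin{IEEEproof}
Suppose it has $k\ge1$ links in a cell. For any two of them, $\|u\|^2\le3R^2$. By \eqref{eq:uv} and the parallelogram law,
\begin{align*}
\|t_a-s_b\|\,\|t_b-s_a\|&\le\tfrac12\big(\|v+u\|^2+\|v-u\|^2\big)\\
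&=\|u\|^2+\|v\|^2\le4R^2 .
\end{align*}
The powers cancel in the product $w(a,b)w(b,a)$, and $\|a\|,\|b\|\ge r$. Therefore
\[
w(a,b)+w(b,a)\ge2\sqrt{w(a,b)w(b,a)}\ge2\Big(\frac r{2R}\Big)^\kappa .
\]
Summing \eqref{eq:sinr} over the $k$ links gives $k(k-1)\big(\frac{r}{2R}\big)^\kappa\le k/\sigma$. By \eqref{eq:spread}, $k\le1+2^\kappa P/(\sigma^2\xi)\le\omega$.
\end{IEEEproof}

Thus the busiest cell is served at rate at most $\omega$, which gives the following.

\begin{corollary}\label{cor:lower}
No schedule, fractional or not, meets all demands in time less than $D/\omega$.
\end{corollary}

\begin{theorem}\label{thm:main}
For links in the plane satisfying assumptions 1--3, Algorithm~1 is a polynomial-time $(K+1)^2\omega$-approximation for ML$^2$S.
\end{theorem}
\begin{IEEEproof}
With unit demands all starting times are integers, so each link occupies one time-slot. Each slot is independent by Lemma~\ref{lem:far}. The ratio follows from \eqref{eq:upper} and Corollary~\ref{cor:lower}.
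\end{IEEEproof}

For a distributed version with unit demands, number the colors from $1$ to $(K+1)^2$, and let the $k$-th link in a cell of color $\chi$ use slot $(k-1)(K+1)^2+\chi$. Lemma~\ref{lem:far} and the bound \eqref{eq:upper} still apply. Given the grid, $K$ and a common clock, no cell needs information from another.

Algorithm~1 of \cite{xcl} uses the same $K$, but has cells of side $R/\sqrt2$ and locates links by their senders. The next statement explains why we do not analyze that algorithm. It is proved in the appendix and is not used in any other proof.

\begin{proposition}\label{prop:fail}
For every $\kappa>2$ sufficiently close to $2$, there is an instance satisfying assumptions 1--3, with $\beta=\kappa$, on which Algorithm~1 of \cite{xcl} outputs a set that is not independent.
\end{proposition}

\section{Uniform and Arbitrary Power Control}\label{sec:other}

Uniform power is the case $\beta=0$ of Theorem~\ref{thm:main}. We can also compare our schedule with one that chooses its own powers.

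\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the ratio $(K+1)^2\omega$ still holds if the optimal schedule may choose arbitrary positive powers in each slot.
\end{corollary}
\begin{IEEEproof}
The powers cancel in the proof of Lemma~\ref{lem:near}, the right-hand side of \eqref{eq:sinr} is always at most $1/\sigma$, and \eqref{eq:spread} is a property of the input. So Corollary~\ref{cor:lower} holds for such schedules too.
\end{IEEEproof}

When $\beta<\kappa$, the value of $K$ grows without bound as the longest link approaches the noise limit, just as in \cite{xcl}. These statements therefore do not give an instance-independent ratio for uniform power.

\section{Dealing with Fractional Demand}\label{sec:frac}

The bounds in Section~\ref{sec:linear} hold for all demands, so only the form of the output needs checking.

\begin{theorem}
For links in the plane satisfying assumptions 1--3, and any positive demands, Algorithm~1 is a polynomial-time $(K+1)^2\omega$-approximation for FML$^2$S. It uses at most $n$ independent sets.
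\end{theorem}
\begin{IEEEproof}
The set of active links changes only when a link finishes. The finishing times thus cut the run into at most $n$ intervals, each with a fixed active set, which is independent by Lemma~\ref{lem:far}. Now apply \eqref{eq:upper} and Corollary~\ref{cor:lower}.
\end{IEEEproof}

\section{Literature review}\label{sec:review}

Goussevskaia, Oswald and Wattenhofer \cite{gow} scheduled links of similar length under uniform power by coloring a grid, summing interference over rings, and limiting the number of concurrent links in a cell. We borrow that framework, including the ring count. The closest work is \cite{xcl}, from which we take the model, the constants, inequality \eqref{eq:spread} and the statements to be proved. Its feasibility argument rests on the estimate
\begin{equation}\label{eq:lattice}
\sum_{z\in\mathbb Z^2\setminus\{0\}}\|z\|^{-\kappa}\le4\tau,
\end{equation}
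which fails near $\kappa=2$ (see the appendix). Merely substituting the ring count there would enlarge $K$. Our addition is the use of midpoints and the parallelogram law, which makes the ring count sufficient at the stated ratio. We know of no earlier use of this step for the problem.

The quantity $w$ is the standard relative interference, or affectance \cite{ghww}. Cancelling powers by multiplying the two interference terms of a pair appears in Halld\'orsson \cite[Lemma~2.1]{h}. That paper obtains a constant ratio for links of nearly equal length, with noise ignored. It uses two unit-disc graphs, two packing arguments and, for small thresholds, a signal-strengthening theorem.

For $\beta=\kappa$, Fangh\"anel, Kesselheim and V\"ocking \cite{fkv} bounded the optimum from below by an interference measure. Tonoyan \cite{t} combined their theorem with a first-fit algorithm and a volume argument for discs of unequal radii. For unit demands and $\sigma>1$, he obtained a constant ratio that does not grow with $P/\xi$. His result is stronger in that respect, and we do not reprove it. Its proof is longer and does not cover $\beta<\kappa$.

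\section{Conclusions}\label{sec:end}

In the model of \cite{xcl}, the ratio $(K+1)^2\omega$ follows from two uses of identity \eqref{eq:uv}. The triangle inequality shows that cells of one color can work together, and the parallelogram law shows that no schedule can empty a cell quickly. The argument does not address whether the dependence on the noise margin can be removed when $\beta<\kappa$.

\appendix
\subsection*{Proof of Proposition~\ref{prop:fail}}

Take $\beta=\kappa$, $\sigma=\xi=1$, $\eta=1/2$ and $c=P=4$. Then $\theta=1/2$, and the right-hand side of \eqref{eq:sinr} equals $1/2$ for every link. Since $\tau>1$, we have $K\ge3$, so $H:=(K+1)/\sqrt2>2$. For each $z=(x,y)\in\mathbb Z^2$ with $|x|+|y|\le N$, place a link from $Hz$ to $Hz+(1,0)$. Then $r=R=1$, and assumptions 1--3 hold.

In the grid of side $1/\sqrt2$, the senders lie in distinct cells of color $(0,0)$. The algorithm of \cite{xcl} forms its first slot from one link in each nonempty cell of that color, so this slot contains all the links. Adding the reversed links to the input would not change the slot, since their senders have color $(1,0)$.

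Let $a$ be the link with $z=0$. For $1\le q\le N$, there are $4q$ senders with $|x|+|y|=q$, and each is within distance $(H+1)q$ of $t_a$. Since $\sum_{q\ge1}q^{1-\kappa}>1/(\kappa-2)$, all sufficiently large $N$ satisfy
\[
\sum_{b\ne a}w(b,a)\ge\frac{4\sum_{q=1}^Nq^{1-\kappa}}{(H+1)^\kappa}>\frac4{(\kappa-2)(H+1)^\kappa}.
\]
As $\kappa\downarrow2$, we have $(\kappa-2)\tau\to\pi/4$ and $H+1=(8\tau)^{1/\kappa}+O(1)$. Hence $(\kappa-2)(H+1)^\kappa\to2\pi$, and the last fraction tends to $2/\pi>1/2$. So for each $\kappa$ close enough to $2$, a large $N$ makes $a$ violate \eqref{eq:sinr}. \hfill$\blacksquare$

The same count refutes \eqref{eq:lattice} near $\kappa=2$: its left-hand side exceeds $4/(\kappa-2)$, whereas $4\tau\sim\pi/(\kappa-2)$.

\end{document}
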